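# Means and Ranks: Sharp Limits on Recovering the Gini Coefficient from Generalized Atkinson Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei ShuAng's *Measure of Morality* axiomatizes two families of inequality measures: the Lorenz–Stieltjes indices, which include the Gini coefficient, and the generalized Atkinson indices. We determine how far the second family can be extended to cover the first. For each nonconstant Lorenz–Stieltjes index $I$ and any $k\ge2$ Atkinson indices, we construct two finite populations that agree on all $k$ indices but differ in $I$ by at least $c_I/\log k$. For the Gini coefficient, with optimally chosen indices and unrestricted population size, the worst-case difference is asymptotic to $\gamma/\log k$, where $\gamma\in(1/2,1]$ is the value of an extremal problem. For populations of size $n$, with $k\to\infty$ and $\log k=o(\log n)$, it is asymptotic to $\gamma/(\log k+\pi k/\log n)$. The same formulas hold for the income share of any fixed top fraction of at most one half, with $\gamma$ replaced by $\pi$ times Bernstein's constant.

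---

Suppose a committee of egalitarians accepts the axioms for the generalized Atkinson index, and each member holds a different degree of inequality aversion. If they pool their verdicts on a society, do they know its Gini coefficient? How large must the committee be, and which attitudes should it include?

These questions arise from [1]. That paper derives Lorenz–Stieltjes functionals from mixture axioms and generalized Atkinson indices from a partition axiom. It conjectures a fundamental distinction between the Gini coefficient and measures built on means (§3.5), and its conclusion leaves the unification of inequality measures open. No single Atkinson index gives the Gini ordering. The natural way to improve the second representation so that it covers the first is therefore to allow an arbitrary function of several Atkinson indices.

We show exactly how far this improvement goes. It succeeds in the limit, but determining the Gini coefficient to within $\varepsilon$ at all population sizes takes $\exp((\gamma+o(1))/\varepsilon)$ indices.

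Section 1 gives two motivating examples, and Section 2 states the results. Section 3 constructs the indistinguishable populations, and Section 4 proves that the construction is optimal. Proofs of a standard kind are deferred to the appendix.

## 1. Motivating Examples

### 1.1 Equal Means, Unequal Gini Coefficients

The profiles $(1,5,8,12)$ and $(2,3,10,11)$ both have sum $26$, sum of squares $234$ and sum of cubes $2366$. The generalized Atkinson indices of orders $2$ and $3$ are therefore indifferent between them. Their Gini coefficients are $36/104$ and $34/104$. We want to know how quickly such a discrepancy must disappear as more orders are consulted.

### 1.2 Averages That Do Recover the Gini Coefficient

For a profile $x\in(0,\infty)^n$ with mean $\bar x$, let $X$ be the relative income $x_i/\bar x$ of a random individual. Put $h_x(c)=\mathbb E\min(X,c)$. The Gini coefficient satisfies $1-G(x)=\mathbb E h_x(X)$.

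Suppose $h_x=h_{x'}$ at the $k$ points $j/(k+1-j)$, $1\le j\le k$. The function $p\mapsto\mathbb E\min((1-p)X,p)$ is $1$-Lipschitz on $[0,1]$, and it agrees with its counterpart for $x'$ at all multiples of $1/(k+1)$. Hence $|h_x(c)-h_{x'}(c)|\le(1+c)/(k+1)$. Since $\mathbb Eh_x(X')=\mathbb Eh_{x'}(X)$,

$$
|G(x)-G(x')|=\big|\mathbb E(h_x-h_{x'})(X)+\mathbb E(h_x-h_{x'})(X')\big|\le\frac4{k+1}.
$$

So $O(1/\varepsilon)$ averages of relative incomes suffice for accuracy $\varepsilon$. The exponential cost proved below is due to the power form that the axioms of [1] force.

## 2. Atkinson Information about Lorenz Indices

### 2.1 Formal set-up

Write $M_x(s)=\mathbb EX^s$ for $s\in\mathbb C$. The *Atkinson statistic of order* $\rho\in\mathbb R$ is $M_x(\rho)$ if $\rho\notin\{0,1\}$, and $M_x'(\rho)$ if $\rho\in\{0,1\}$.

At fixed $n$, each measure in the power branch of [1, §5] is a strictly monotone function of one such statistic with $\rho>0$, $\rho\ne1$. The logarithmic branch corresponds to $\rho=1$. Allowing $\rho\le0$ also covers all classical Atkinson indices [4] and generalized entropy indices.

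Let $L_x$ be the Lorenz curve of $x$. A *Lorenz–Stieltjes index* is a functional

$$
I(x)=\int\big(u-L_x(u)\big)\,\omega(du)\qquad\text{or}\qquad I(x)=\int\big(L_x^{-1}(u)-u\big)\,\omega(du),
$$

where $\omega$ is a nonzero finite nonnegative measure on $(0,1)$. Up to sign and an additive constant, these are the primal and dual representations of [1, §4]. The choice $\omega=2\,du$ gives $G$. In the primal form, $\omega=\delta_u$ gives, up to a constant, the top share $S_u=1-L_x(u)$.

**Definition 1 (Indeterminacy).** Let $R\subset\mathbb R$ be finite. Two profiles of the same size are *$R$-equivalent* if their Atkinson statistics agree at every order in $R$. Set

$$
\Delta_n(I,R)=\sup\{|I(x)-I(x')|:\ x,x'\in(0,\infty)^n\text{ are }R\text{-equivalent}\},
\qquad \Delta(I,R)=\sup_n\Delta_n(I,R).
$$

Thus $\Delta_n(I,R)/2$ is the least uniform error with which any function of these statistics can approximate $I$ on $n$-person profiles. The relevant size of $R$ will be

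$$
\Lambda(R)=\sum_{\rho\in R\cap(0,1)}\sin\pi\rho\ \le\ |R|.
$$

**Definition 2 (Matching pair).** Two probability measures $\mu,\nu$ on $\mathbb R$ form a *matching pair* if their characteristic functions $\varphi,\psi$ agree on $[-1,1]$. Put

$$
\gamma=\sup_{\text{matching pairs}}\int_1^\infty\frac{|\varphi(t)|^2-|\psi(t)|^2}{t^2}\,dt .
$$

Let $\beta$ be the uniform distance on $\mathbb R$ from $|z|$ to the entire functions of exponential type at most $1$. This is Bernstein's constant, $\beta=0.28016\ldots$ [15, 16].

### 2.2 Background

The Lorenz representations go back to Aaberge [3]. The sequel [2] to [1] removes the Archimedean hypothesis from the Gini characterization. Qualitatively, the separation of the two families is classical: the Gini coefficient is not decomposable by subgroups [5]. Guntuboyina, Saha and Schiebinger [6] reduce sharp bounds on one $f$-divergence, given finitely many others, to finite-dimensional optimization.

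The closest quantitative results concern polynomial approximation with weight $e^{-|z|}$. Freud, Giroux and Rahman [7], Lubinsky [8], and Bizeul and Klartag [9] obtain logarithmic rates there. On the scale of log income, that problem corresponds to letting all orders coalesce at $1/2$. Here the orders are arbitrary, the target is nonlinear, individuals have equal weights, and we seek the leading constant.

Several tools are borrowed. Blaschke products and the associated integral kernels come from Müntz theory, especially Newman's work [10, 11]. Duality between approximation and moment matching is standard [12, 13], and it leads to Bernstein's constant in Cai and Low [12]. Our rounding step uses the Markov–Krein theorem [14].

### 2.3 Two Impossibility Theorems

**Theorem 1 (Unrestricted population size).**

(i) *For every Lorenz–Stieltjes index $I$ there is $c_I>0$ such that, for every finite $R\subset\mathbb R$,*

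$$
\Delta(I,R)\ge\frac{c_I}{\log(2+\Lambda(R))}.
$$

(ii) *Fix $u\in[1/2,1)$. Uniformly over finite sets $R$, as $\Lambda(R)\to\infty$,*

$$
\Delta(G,R)=\frac{\gamma+o(1)}{\log\Lambda(R)},\qquad
\Delta(S_u,R)=\frac{\pi\beta+o(1)}{\log\Lambda(R)} .
$$

**Theorem 2 (Given population size).** *Fix $u\in[1/2,1)$. Let $k,n\to\infty$ with $\log k=o(\log n)$. Then*

$$
\inf_{|R|\le k}\Delta_n(G,R)=\frac{\gamma+o(1)}{\log k+\pi k/\log n},\qquad
\inf_{|R|\le k}\Delta_n(S_u,R)=\frac{\pi\beta+o(1)}{\log k+\pi k/\log n}.
$$

*Positive orders suffice for the upper bounds. A lower bound of the same order holds for each fixed Lorenz–Stieltjes index.*

Any $k$ orders in $[1/4,3/4]$ have $k/2\le\Lambda\le k$, and enlarging $R$ can only decrease $\Delta$. Theorem 1 therefore gives

$$
\inf_{|R|\le k}\Delta(G,R)\sim\frac{\gamma}{\log k},
$$

which is the exponential cost announced above.

In the proofs we put

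$$
\tau=\frac{\log\Lambda(R)}{\pi}\quad\text{for Theorem 1},\qquad
\tau=\frac{\log k}{\pi}+\frac{k}{\log n}\quad\text{for Theorem 2}.
$$

The asymptotic values to be established are then $\gamma/(\pi\tau)$ and $\beta/\tau$.

*Remark (Overview of the proof).* The statistics determine the Fourier transform of the distribution of log income up to frequency about $\tau$. For the lower bound, we compress a matching pair by a factor slightly larger than $\tau$, correct it so that the statistics agree exactly, and round it to two finite populations. For the upper bound, we extract a matching pair from any two $R$-equivalent populations.

## 3. Construction of Indistinguishable Populations

### 3.1 Analytical Preliminaries

We write $\hat f(t)=\int e^{itz}f(z)\,dz$, $z=y+iv$ and $s=\sigma+it$. The Carlson–Beurling inequality states that, whenever $\hat f,\hat f{}'\in L^2(\mathbb R)$,

$$
\|f\|_1^2\le C\,\|\hat f\|_2\,\|\hat f{}'\|_2. \tag{1}
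$$

Call a matching pair *regular* if both measures have finite second moments and $\varphi-\psi\in C_c^\infty(\mathbb R)$.

**Lemma 1 (The two constants).** *We have $1/2<\gamma\le1$ and*

$$
\sup_{\text{matching pairs}}\int_1^\infty\frac{\operatorname{Re}(\varphi-\psi)(t)}{t^2}\,dt=\pi\beta. \tag{2}
$$

*Regular pairs suffice for the supremum defining $\gamma$. Regular pairs of symmetric measures suffice in (2).*

*Proof.* See Appendix A.1.

Let $\mathcal E_R$ be the real span of $1$, $e^z$, the functions $e^{\rho z}$ for $\rho\in R\setminus\{0,1\}$, and the functions $ze^{\rho z}$ for $\rho\in R\cap\{0,1\}$. Its dimension is $m=|R|+2$. If

$$
\sum_iP(\log x_i)=\sum_iP(\log x_i')\qquad\text{for all }P\in\mathcal E_R, \tag{3}
$$

then $x$ and $x'$ have the same size and total, and they are $R$-equivalent.

**Lemma 2 (Markov–Krein rounding).** *Let $J$ be a compact interval and $h:J\to[0,1]$ measurable. There are at most $m$ intervals $[a_j,b_j]\subset J$ such that*

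$$
\int_JhP'=\sum_j\big(P(b_j)-P(a_j)\big)\qquad\text{for all }P\in\mathcal E_R.
$$

*Proof.* See Appendix A.2.

For $1\le A\le\infty$, define the possibly infinite quantity

$$
\|P\|_{(A)}=\sup_{y\in\mathbb R,\ y\le A}\frac{|P(y)|}{1+e^y}.
$$

### 3.2 Growth off the Real Axis

**Lemma 3 (Unbounded incomes).** *For $0<\varepsilon<1$, $P\in\mathcal E_R$ and $|y|,|v|\le1$,*

$$
|P(y+iv)|\le C_\varepsilon\,(1+\Lambda(R))^{(1+\varepsilon)|v|/\pi}\,\|P\|_{(\infty)} .
$$

*Proof.* We may assume $\|P\|_{(\infty)}=1$. Its behavior at $\pm\infty$ then forces $P$ to be a combination of $1$, $e^z$ and the $e^{\rho z}$ with $\rho\in R\cap(0,1)$. Write $\Lambda=\Lambda(R)$.

**Step 1: A function equal to one at every exponent.** On the strip $0\le\sigma\le1$, put $\zeta=\sin\pi s$ and

$$
H(s)=1-\Big(\frac{\zeta}{1+\zeta}\Big)^2\prod_{\rho\in R\cap(0,1)}b_\rho,
\qquad b_\rho=\frac{\zeta-\sin\pi\rho}{\zeta+\sin\pi\rho}.
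$$

Then $H=1$ at every exponent of $P$. On the strip we have $\operatorname{Re}\zeta\ge0$, $|1+\zeta|=\cosh\pi t+\sin\pi\sigma$ and $|\zeta'|\le\pi\cosh\pi t$. Also

$$
|b_\rho|\le1,\qquad |1-b_\rho|\le\frac{2\sin\pi\rho}{|\zeta|},\qquad
\Big|\frac{db_\rho}{d\zeta}\Big|\le\frac{2\sin\pi\rho}{|\zeta|^2}.
$$

Telescoping the product gives $|H|\le(2+2\Lambda)/|1+\zeta|$. The product rule gives $|dH/d\zeta|\le(2+2\Lambda)/|1+\zeta|^2$. Hence

$$
|H(s)|+|H'(s)|\le C(1+\Lambda)e^{-\pi|t|}. \tag{4}
$$

**Step 2: A reproducing kernel.** Let $\theta=\pi/(1+\varepsilon)$ and

$$
\kappa(r)=\frac1{2\pi}\int_{\mathbb R}H(s)e^{i\theta s}e^{-sr}\,dt .
$$

By (4) and Cauchy's theorem, $\kappa$ does not depend on $\sigma\in[0,1]$. By (1) and Fourier inversion,

$$
\int e^{\sigma r}|\kappa(r)|\,dr\le C_\varepsilon(1+\Lambda),\qquad
\int e^{\sigma r}\kappa(r)\,dr=H(\sigma)e^{i\theta\sigma}.
$$

It follows that $P(y+i\theta)=\int P(y+r)\kappa(r)\,dr$. Thus $|P(y+i\theta)|\le C_\varepsilon(1+\Lambda)(1+e^y)$ for all real $y$.

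**Step 3: Interpolation.** On $0\le v\le\theta$ we have $|1+e^z|\ge(1+e^y)\cos(\theta/2)$. So $P(z)/(1+e^z)$ is bounded and holomorphic there. The three-lines theorem bounds it by $(C_\varepsilon(1+\Lambda))^{v/\theta}$. Conjugation handles $v<0$. ∎

**Lemma 4 (Bounded incomes).** *For $0<\varepsilon<1$ there are $A_\varepsilon,C_\varepsilon$ with the following property. If $A_\varepsilon\le A<\infty$, $|R|\le k$, $P\in\mathcal E_R$ and $|y|,|v|\le1$, then*

$$
|P(y+iv)|\le C_\varepsilon\exp\Big(|v|\Big[\frac{(1+\varepsilon)k}{A}+\frac{\log A}{\pi}\Big]\Big)\|P\|_{(A)} .
$$

*Proof.* Assume $\|P\|_{(A)}=1$. The exponents $\lambda_j$ of $P$ are then nonnegative, and there are at most $k+2$ of them, counted with multiplicity. Choose angles $0<\theta_0<\theta_1<\pi/4$, depending only on $\varepsilon$, such that

$$
\operatorname{artanh}(\sin\theta_1)\le(1+\varepsilon/2)\theta_0 .
$$

Put $W=A+(1+\varepsilon/2)(k+2)\theta_0$.

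**Step 1: A bound in a sector.** For $\delta>0$ let

$$
F(s)=\int_{-\infty}^0P(A+r)e^{(\delta-s)r}\,dr .
$$

This extends to a rational function that vanishes at infinity and has its poles among the $\lambda_j+\delta$. On the imaginary axis, $|F|\le2e^A/\delta$. By the maximum principle, the same bound holds throughout the right half-plane for

$$
F(s)\prod_j\frac{s-\lambda_j-\delta}{s+\lambda_j+\delta}.
$$

On the rays $\arg s=\pm(\pi/2-\theta_1)$, each fraction has modulus at least $\exp(-\operatorname{artanh}\sin\theta_1)$. Hence $|F|\le2e^W/\delta$ on these rays.

Integrating upward along the rays, the residue theorem gives

$$
P(A+z)e^{\delta z}=\frac1{2\pi i}\int F(s)e^{sz}\,ds\qquad(z\neq0,\ |\arg(-z)|\le\theta_0).
$$

Here $\operatorname{Re}(sz)\le-|s||z|\sin(\theta_1-\theta_0)$. Taking $\delta=1/|z|$ shows that

$$
|P(z)|\le C_\varepsilon e^W\qquad\text{whenever }|\arg(A-z)|\le\theta_0 .
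$$

**Step 2: A harmonic majorant.** Let $\theta(z)=-\arg(A-z)$. Let $U$ be the Poisson integral of $\min(y_+,A)$ in the upper half-plane. In the sector $0<\theta(z)<\theta_0$, the subharmonic function $\log|P|$ is bounded above. On both edges it satisfies

$$
\log|P(z)|\le C_\varepsilon+U(z)+W\theta(z)/\theta_0 .
$$

The right side is bounded and harmonic, so the Phragmén–Lindelöf principle gives the inequality inside the sector.

For large $A$, the points with $|y|\le1$ and $0<v\le1$ lie in the sector. At these points $\theta(z)\le v/(A-1)$ and

$$
U(z)\le1+\frac1\pi\int_0^\infty\frac{v\min(r,A)}{r^2+v^2}\,dr
\le1+\frac v{2\pi}\log\Big(1+\frac{A^2}{v^2}\Big)+\frac v\pi
\le C+\frac v\pi\log A .
$$

Substitution and conjugation finish the proof. ∎

### 3.3 From Matching Pairs to Finite Populations

For a probability measure $\mu$ with mean $\bar\mu$ and quantile function $q_\mu$, write

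$$
\ell_\mu(u)=\int_0^u(\bar\mu-q_\mu).
$$

**Proposition 1 (Exact realization).** *Fix a regular pair $(\mu,\nu)$ and a constant $K$. Let $T$ be sufficiently large in terms of $\mu,\nu,K$. Suppose that $R$ and $A\in[1,\infty]$ satisfy*

$$
|P(y+iv)|\le Ke^{T|v|}\|P\|_{(A)}\qquad(P\in\mathcal E_R,\ |y|,|v|\le1). \tag{5}
$$

*Then for all sufficiently large $n$ there are $x,x'\in(0,\infty)^n$ satisfying (3) such that, uniformly in $u$,*

$$
L_x(u)=u-\frac{\ell_\mu(u)}T+O(T^{-2}),\qquad
L_{x'}(u)=u-\frac{\ell_\nu(u)}T+O(T^{-2}). \tag{6}
$$

*The implied constants depend only on $\mu,\nu,K$. If $A<\infty$, every $n\ge me^AT^2$ is sufficiently large.*

*Proof.* **Step 1: The statistics almost agree.** The measure $\mu-\nu$ has density $2\operatorname{Re}g$, where

$$
g(z)=\frac1{2\pi}\int_1^\infty(\varphi-\psi)(-t)e^{itz}\,dt .
$$

The smooth function $\varphi-\psi$ vanishes to infinite order at $\pm1$. Three integrations by parts give $|g(z)|\le C|z|^{-3}e^{-v}$ for $v\ge0$.

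Let $\mu_T,\nu_T$ be the images of $\mu,\nu$ under $z\mapsto z/T$, restricted to $[-1,1]$. For $P\in\mathcal E_R$,

$$
\int P\,d(\mu_T-\nu_T)=2\operatorname{Re}\int_{-1}^1P(z)\,Tg(Tz)\,dz .
$$

Move the path to the other three sides of the rectangle $[-1,1]\times[0,1]$. There $|z|\ge1$, so (5) gives

$$
\Big|\int P\,d(\mu_T-\nu_T)\Big|\le C_1T^{-2}\|P\|_{(A)}. \tag{7}
$$

**Step 2: Exact correction.** Consider the finitely supported signed measures $\xi$ on $\{y\in\mathbb R:y\le A\}$ with

$$
\int(1+e^y)\,d|\xi|\le2C_1T^{-2}.
$$

They define a convex subset of the finite-dimensional dual of $\mathcal E_R$. We claim that this subset contains the functional $\mu_T-\nu_T$. Otherwise, separation gives $P\ne0$ with

$$
\int P\,d(\mu_T-\nu_T)\ge\sup_\xi\int P\,d\xi=2C_1T^{-2}\|P\|_{(A)} .
$$

Then $0<\|P\|_{(A)}<\infty$, which contradicts (7).

Choose such a $\xi=\xi^+-\xi^-$. The positive measures $\mu_T+\xi^-$ and $\nu_T+\xi^+$ agree on $\mathcal E_R$. In particular they have the same mass, which is $1+O(T^{-2})$. Normalize them to probability measures $\alpha,\alpha'$. These are supported in a compact interval $J\supset[-1,1]$ whose right endpoint $A'$ is at most $A$.

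The image of $\alpha$ under $y\mapsto e^y$ is within $O(T^{-2})$ of the law of $1+Z/T$, $Z\sim\mu$, in the Wasserstein distance $W_1$. To see this, test against a $1$-Lipschitz function vanishing at $1$. Use the bound on $\xi$, the estimate $|e^{z/T}-1-z/T|\le z^2/T^2$ for $|z|\le T$, and the estimate $|z|/T\le z^2/T^2$ for $|z|>T$. The same holds for $\alpha'$ and $\nu$.

**Step 3: Rounding to individuals.** Let $n\ge me^{A'}T^2$ and $N=n-2m$. Let $F$ be the distribution function of $\alpha$, and put $z_i=\inf\{z:F(z)\ge i/N\}$ for $1\le i\le N$. Integration by parts and Lemma 2 give, for all $P\in\mathcal E_R$,

$$
N\int P\,d\alpha=\sum_iP(z_i)-\int_J\big(NF-\lfloor NF\rfloor\big)P'
=\sum_iP(z_i)+\sum_j\big(P(a_j)-P(b_j)\big).
$$

Obtain $z_i',a_j',b_j'$ from $\alpha'$ in the same way.

Give $x$ the log incomes $z_i,a_j,b_j'$. Give $x'$ the log incomes $z_i',a_j',b_j$. The two lists have the same length, at most $n$, and they satisfy (3). Pad both to size $n$ with incomes equal to $1$.

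**Step 4: The Lorenz curves.** Step 3 moves each income distribution by $O(me^{A'}/n)=O(T^{-2})$ in $W_1$. Since $W_1$ is the $L^1$ distance between quantile functions, the quantile function of $x$ has integral

$$
u+\frac1T\int_0^uq_\mu+O(T^{-2})
$$

over $[0,u]$. Dividing by its value at $u=1$ gives (6) for $x$. The argument for $x'$ is the same. ∎

### 3.4 Proof of the Lower Bounds

**Step 1: Choice of scale.** Fix $0<\varepsilon<1/3$ and put $T=(1+3\varepsilon)\tau$.

For Theorem 1, take $A=\infty$. Lemma 3 gives (5) once $\Lambda(R)$ is large.

For Theorem 2, take $A=\min\{k,(1-\varepsilon)\log n\}$. Eventually

$$
\frac{(1+\varepsilon)k}A+\frac{\log A}\pi
\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac k{\log n}+2+\frac{\log k}\pi\le T,
$$

so Lemma 4 gives (5) for every $R$ with $|R|\le k$. Moreover $me^AT^2\le n^{1-\varepsilon+o(1)}$. Thus Proposition 1 applies at size $n$, and also at any fixed positive fraction of that size.

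**Step 2: The Gini coefficient.** Let $Z,\tilde Z$ be independent with law $\mu$. The identity $|z|=\frac2\pi\int_0^\infty(1-\cos tz)t^{-2}dt$ gives

$$
2\int_0^1\ell_\mu=\tfrac12\mathbb E|Z-\tilde Z|=\frac1\pi\int_0^\infty\frac{1-|\varphi|^2}{t^2}\,dt .
$$

By (6),

$$
G(x')-G(x)=\frac1{\pi T}\int_1^\infty\frac{|\varphi|^2-|\psi|^2}{t^2}\,dt+O(T^{-2}).
$$

First let $\tau\to\infty$. Then take the supremum over regular pairs and let $\varepsilon\to0$. This gives the lower bound $(\gamma-o(1))/(\pi\tau)$.

**Step 3: Top shares.** For symmetric $\mu$ we have $\ell_\mu(1/2)=\frac12\mathbb E|Z|$. For a regular symmetric pair, therefore,

$$
d:=\ell_\nu(1/2)-\ell_\mu(1/2)=\frac1\pi\int_1^\infty\frac{\varphi-\psi}{t^2}\,dt .
$$

By Lemma 1, $d$ can be arbitrarily close to $\beta$.

Given $u\in[1/2,1)$, construct the profiles at size $n'=\lceil2(1-u)n\rceil$. Add to each of them $n-n'$ people with a common income $\delta$. This preserves (3). As $\delta\to0$, the new Lorenz ordinates at $u$ tend to the old ordinates at

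$$
1-\frac{(1-u)n}{n'}=\frac12+O(1/n).
$$

By (6) and the continuity of $\ell_\mu,\ell_\nu$, the top shares differ by $(d+o(1))/T$. This gives the lower bound $(\beta-o(1))/\tau$.

**Step 4: All Lorenz–Stieltjes indices.** By (6) and uniform continuity of $\ell_\mu$, we have $L_x^{-1}(u)=u+\ell_\mu(u)/T+o(1/T)$ uniformly in $u$, and likewise for $x'$. In both the primal and the dual case,

$$
T\big(I(x')-I(x)\big)\longrightarrow\int(\ell_\nu-\ell_\mu)\,d\omega .
$$

It remains to find a regular pair for which this limit is positive.

Take a regular symmetric pair with $d>0$. Replace it by the regular pair $\mu_a=(1-a)\delta_0+a\mu$, $\nu_a=(1-a)\delta_0+a\nu$. The function $\ell_{\mu_a}$ equals $a\ell_\mu(1/2)$ on $[a,1-a]$, and elsewhere it lies between zero and that value. The same holds for $\nu_a$. Hence

$$
\frac1a\int(\ell_{\nu_a}-\ell_{\mu_a})\,d\omega\longrightarrow d\,\omega((0,1))>0\qquad(a\to0).
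$$

A small fixed $a$ gives a lower bound of order $1/\tau$ in both theorems.

This proves Theorem 1(i) when $\Lambda(R)$ exceeds some $\Lambda_0$ depending on $I$. For any other $R$, add orders until $\Lambda_0<\Lambda\le\Lambda_0+1$. Doing so can only decrease $\Delta$. ∎

## 4. Sharpness of the Construction

Let $x,x'$ be $R$-equivalent profiles of size $n$, and put $D=M_x-M_{x'}$. Jensen's inequality gives $|D|\le2$ for $0\le\sigma\le1$. Since relative incomes are at most $n$, we also have $|D|\le2n^\sigma$ for $\sigma\ge0$.

For Theorem 2, put $r=k/\log n$ and choose the orders as follows:

- If $r\le\sqrt{\log k}$, take $k$ distinct orders in $[1/4,3/4]$.
- Otherwise, take $k$ distinct orders in $[r,r+1]$.

### 4.1 Low Frequencies Are Determined

**Lemma 5.** *Fix $\sigma\in(0,1)$ and $\varepsilon\in(0,1/3)$. In the setting of Theorem 1(ii), and in that of Theorem 2 with the orders just chosen, eventually*

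$$
|D(\sigma+it)|\le\tau^{-9}\qquad\text{for }|t|\le(1-3\varepsilon)\tau,
$$

*uniformly over $R$-equivalent pairs.*

*Proof.* **Step 1: Orders in $(0,1)$.** The function $B_\rho(s)=\sin\frac\pi2(s-\rho)\big/\sin\frac\pi2(s+\rho)$ has a single zero in the strip, at $\rho$. It has modulus one on the edges of the strip and at infinity. Moreover

$$
|B_\rho(s)|^2=1-\frac{2\sin\pi\sigma\,\sin\pi\rho}{\cosh\pi t-\cos\pi(\sigma+\rho)}
\le\exp\big(-e^{-\pi|t|}\sin\pi\sigma\,\sin\pi\rho\big).
$$

Divide $D$ by these factors for $\rho\in R\cap(0,1)$ and apply the maximum principle. With $\Lambda=\Lambda(R)$,

$$
|D(s)|\le2\exp\big(-\tfrac12\Lambda e^{-\pi|t|}\sin\pi\sigma\big).
$$

For $|t|\le(1-\varepsilon)\pi^{-1}\log\Lambda$, this is at most $2\exp(-c\Lambda^\varepsilon)$. That settles Theorem 1(ii). It also settles the case $r\le\sqrt{\log k}$, where $\tau\sim\pi^{-1}\log\Lambda$.

**Step 2: Large orders.** Now let $r>\sqrt{\log k}$, and write $A=\log n$ and $t_0=(1-\varepsilon)r$. Divide $D(s)n^{-s}$ by the factors $(s-\rho)/(s+\rho)$, $\rho\in R$, and apply the maximum principle in the right half-plane. For large $r$, all $\sigma\in[0,1]$ and $|t|\le t_0$, this gives

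$$
\log\frac{|D(s)|}2\le\sigma\Big(A-\frac{2kr}{(r+2)^2+t^2}\Big)
\le-\frac{\varepsilon A\sigma}2\le-\frac{\varepsilon A}{2\pi}\sin\pi\sigma .
$$

On each half-strip $0\le\sigma\le1$, $\pm t\ge t_0$, consider

$$
\log\frac{|D(s)|}2+\frac{\varepsilon A}{2\pi}e^{-\pi(|t|-t_0)}\sin\pi\sigma .
$$

This function is subharmonic, bounded above, and nonpositive on the boundary. It is therefore nonpositive throughout. For our fixed $\sigma$ and all $t$,

$$
|D(s)|\le2\exp\big(-cAe^{-\pi(|t|-t_0)_+}\big).
$$

Put $\tau'=r+\pi^{-1}\log A$, so that $\tau'\sim\tau$. For $|t|\le(1-2\varepsilon)\tau'$,

$$
Ae^{-\pi(|t|-t_0)_+}\ge\min\{A,e^{\pi\varepsilon\tau'}\}.
$$

Since $\log k=o(A)$, the right side divided by $\log\tau$ tends to infinity. ∎

### 4.2 Proof of the Upper Bounds

Fix $\sigma,\varepsilon$ as in Lemma 5, and put $T=(1-3\varepsilon)\tau-1$.

**Step 1: Extracting a matching pair.** The functions $t\mapsto M_x(\sigma+it)$ and $t\mapsto M_{x'}(\sigma+it)$ are Fourier transforms of positive measures of mass at most one.

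Let $V$ be the trapezoidal function that equals $1$ on $[-T,T]$ and vanishes outside $[-T-1,T+1]$. Define a real function $f$ by $\hat f(t)=V(t)D(\sigma+it)$. Cauchy's estimate gives $|D'(\sigma+it)|\le C_\sigma$. By Lemma 5 and (1), $\|f\|_1=O(T^{-4})$.

Add $f^-\,dz$ to the first measure and $f^+\,dz$ to the second. The two transforms now agree on $[-T,T]$. After rescaling, we obtain a matching pair and a number $0<b\le1+O(T^{-4})$ such that, uniformly in $t\in\mathbb R$,

$$
M_x(\sigma+it)=b\varphi(t/T)+O(T^{-4}),\qquad
M_{x'}(\sigma+it)=b\psi(t/T)+O(T^{-4}). \tag{8}
$$

**Step 2: The Gini coefficient.** Mellin inversion gives

$$
\min(a,c)=\frac1{2\pi}\int_{\mathbb R}\frac{a^sc^{1-s}}{s(1-s)}\,dt\qquad(a,c>0,\ 0<\sigma<1). \tag{9}
$$

Taking $\sigma=1/2$ and averaging over two independent relative incomes,

$$
1-G(x)=\frac1\pi\int_0^\infty\frac{|M_x(\frac12+it)|^2}{t^2+\frac14}\,dt .
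$$

By (8),

$$
G(x')-G(x)=\frac{b^2}{\pi T}\int_1^\infty\frac{|\varphi|^2-|\psi|^2}{t^2}\,dt+O(T^{-3})
\le\frac\gamma{\pi T}+O(T^{-3}).
$$

Interchanging the profiles and letting $\varepsilon\to0$ gives the upper bound $(\gamma+o(1))/(\pi\tau)$.

**Step 3: Top shares.** With $h_x$ as in §1.2,

$$
L_x(u)=\max_{c>0}\big[h_x(c)-c(1-u)\big].
$$

The maximum is attained at a $u$-quantile $c$ of $X$, and $c\le1/(1-u)$. For this $c$, equation (9) gives

$$
L_x(u)-L_{x'}(u)\le h_x(c)-h_{x'}(c)=\frac1{2\pi}\int_{\mathbb R}\frac{D(s)c^{1-s}}{s(1-s)}\,dt .
$$

Use (8) and $1/(s(1-s))=t^{-2}+O(|t|^{-3})$. The right side becomes

$$
\frac{b\,c^{1-\sigma}}{\pi T}\int_1^\infty\frac{\operatorname{Re}\big[c^{-iTt}(\varphi-\psi)(t)\big]}{t^2}\,dt+O(T^{-2}).
$$

The factor $c^{-iTt}$ translates both measures, so they remain a matching pair. By (2),

$$
L_x(u)-L_{x'}(u)\le(1-u)^{\sigma-1}\frac\beta T+O(T^{-2}).
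$$

The same bound holds with the profiles interchanged. First let $\tau\to\infty$, and then let $\varepsilon\to0$ and $\sigma\to1$. This gives $(\beta+o(1))/\tau$ and completes the proofs of Theorems 1 and 2. ∎

## 5. Conclusion

The distinction conjectured in [1] has a precise quantitative form. Across all population sizes, no finite collection of generalized Atkinson indices determines any Lorenz–Stieltjes index. For the Gini coefficient, the indeterminacy tends to zero exactly when $\sum\sin\pi\rho$, taken over the orders in $(0,1)$, tends to infinity, and it decreases only logarithmically. In the range of Theorem 2, restricting the population to $n$ people changes the leading term only when $\log n=O(k/\log k)$.

These are worst-case statements. The populations that witness the Gini bound are nearly equal, apart from a small fraction of outliers. We have not found a closed form for $\gamma$, the exact constant for $S_u$ with $u<1/2$, or the asymptotics when $k$ is a positive power of $n$.

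## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 1

**Step 1: Bounds on $\gamma$.** The bound $\gamma\le1$ is immediate. For the lower bound we use a variant of Khinchin's example [17, XV.2].

Let $\psi(t)=(1-|t|/3)_+$. Let $\varphi=\frac23+\frac13p$, where $p$ is the $2$-periodic extension of $1-|t|$ from $[-1,1]$. The function $\psi$ is a Fejér characteristic function, and $p$ has nonnegative Fourier coefficients. So $\varphi,\psi$ define a matching pair.

Integration by parts and Wallis's product give $\int_1^\infty p(t)t^{-2}dt=\log(\pi/2)$. Jensen's inequality for the probability measure $t^{-2}dt$ on $[1,\infty)$ then yields

$$
\gamma\ge\frac{(2+\log(\pi/2))^2}9-\Big(\frac89-\frac23\log3\Big)>0.51 .
$$

**Step 2: Bernstein's constant.** Put

$$
w(z)=\frac1\pi\int_0^\infty\min(1,t^{-2})\cos tz\,dt\ \in C_0(\mathbb R).
$$

The integral in (2) equals $\pi\int w\,d(\mu-\nu)$. The differences $\mu-\nu$ of matching pairs are exactly the real measures of total variation at most $2$ whose transforms vanish on $[-1,1]$.

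Let $\mathcal B_0$ consist of the real Schwartz functions whose transforms have compact support in $(-1,1)$. By Hahn–Banach, the supremum in (2) is $2\pi\operatorname{dist}(w,\mathcal B_0)$.

Let $\mathcal B\supset\mathcal B_0$ consist of the entire functions of type at most $1$ that are real and bounded on $\mathbb R$. Fix $g_0\in\mathcal B_0$ with $g_0(0)=1$. Each $g\in\mathcal B$ is the bounded pointwise limit of $g((1-\delta)z)g_0(\delta z)\in\mathcal B_0$ as $\delta\to0$. Our measures therefore annihilate $\mathcal B$ as well, and the supremum equals $2\pi\operatorname{dist}(w,\mathcal B)$.

Finally,

$$
w(z)+\frac{|z|}2=\frac1\pi+\frac1\pi\int_0^1\Big(\cos tz+\frac{1-\cos tz}{t^2}\Big)dt
$$

is entire of type at most $1$. Hence $\operatorname{dist}(w,\mathcal B)=\beta/2$.

**Step 3: Regularity.** Replacing $\varphi,\psi$ by their real parts symmetrizes the measures and leaves the integral in (2) unchanged.

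Choose an even nonnegative characteristic function $\chi\in C_c^\infty(-1,1)$, such as the normalized convolution square of an even bump. For small $\delta>0$ set

$$
\varphi_\delta(t)=\chi(\delta t)\,\frac{\int\varphi((1-\delta)t+\delta r)\chi(r)\,dr}{\int\varphi(\delta r)\chi(r)\,dr},
$$

and define $\psi_\delta$ in the same way. Since $\hat\chi\ge0$, both are characteristic functions. They are smooth, compactly supported and equal on $[-1,1]$, so they form a regular pair. The construction preserves symmetry. As $\delta\to0$, they converge pointwise to $\varphi,\psi$, and dominated convergence applies to both integrals. ∎

### A.2 Proof of Lemma 2

Choose a real $\lambda\notin R\cup\{0,1\}$. Let $\mathcal F$ be the span of $e^{\lambda z}$ and the derivatives of the members of $\mathcal E_R$. It consists of exponential polynomials with $m$ exponents, counted with multiplicity. By Rolle's theorem, a nonzero member has at most $m-1$ real zeros.

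Among measurable $h^*:J\to[0,1]$ with $\int h^*P'=\int hP'$ for all $P\in\mathcal E_R$, choose one that maximizes $\int h^*e^{\lambda z}$. It exists by weak-* compactness.

The functional that $h^*$ defines on $\mathcal F$ is a boundary point of the convex set of functionals arising from $[0,1]$-valued functions. A supporting hyperplane gives a nonzero $Q\in\mathcal F$ such that $h^*$ maximizes $\int h^*Q$ among all $[0,1]$-valued functions. Thus $h^*$ is almost everywhere the indicator of $\{Q>0\}\cap J$, which is a union of at most $m$ intervals. ∎
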